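# Algorithms, extended formulations and lower bounds for uncapacitated multi-level lot-sizing with sales

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Uncapacitated lot-sizing with $L$ levels in series, $T$ periods and demand at the last level can be solved in $O(LT^4)$ time. We ask what happens when the last level may also make bounded optional sales, with time-varying costs and prices. For every fixed $L\ge2$ we give an $O(T^L\log T)$ algorithm and an extended formulation of size $O(T^{L+1})$. We then prove lower bounds with the same exponents, which hold even with zero demands. For every $\varepsilon>0$, linear extended formulations of the convex hull need $T^{L+1-\varepsilon}$ inequalities in the worst case, and the Strong Exponential Time Hypothesis rules out running time $O(T^{L-\varepsilon})$. When $L$ is part of the input, the problem is NP-hard.

**KEYWORDS.** Lot-sizing with sales. Extension complexity. Fine-grained complexity.

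**Main Area:** Lot-sizing.

## 1. Introduction

Production in series is one of the few multi-level planning models that remain easy for any number of levels; see Pochet and Wolsey [16] for background. Zangwill [19] solved it in $O(LT^4)$ time when demand occurs only at the last level. Recursions of this kind yield compact extended formulations by the method of Martin et al. [12]. Melo and Wolsey [14] improved the bounds for two levels.

Loparic et al. [10] described the convex hull of the single-level problem with bounded optional sales. Melo [13] added sales to the two-level problem and obtained an $O(T^4)$ algorithm and a formulation with $O(T^4)$ variables. He reached the same bounds with intermediate demands, and pointed out that they matched those then known without sales.

To decide whether a sale pays, the recursion in [13] records the production period at each level. With two levels this costs little, but with $L$ levels it means listing about $T^L$ routes, which Zangwill's algorithm never does. We ask whether this listing can be avoided. We show that, in the worst case, neither a formulation nor (under a standard hypothesis) an algorithm can do substantially better: with sales, each additional level costs a factor of $T$.

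The closest hardness results we know are those of Ahmed et al. [1] and Zhao and Zhang [20]. They proved NP-hardness for an arbitrary number of levels with demands at *intermediate* levels, and gave polynomial algorithms for fixed $L$, with an extended formulation in [20]. Capacitated variants are also shown to be hard in [1]. Our model has no intermediate demands and no bounds on production or stock.

In Section 2 we give the $O(T^L\log T)$ algorithm and the formulation of size $O(T^{L+1})$ for fixed $L\ge2$. For $L=2$ these improve the bounds of [13] for the case without intermediate demands. In Section 3 we prove NP-hardness for variable $L$ and present the main construction, a face of the convex hull on which the last level can read the decisions of all the others. In Section 4 we deduce that the exponent $L+1$ of the formulation is optimal, without any complexity assumption, and that the exponent $L$ of the algorithm is optimal under the Strong Exponential Time Hypothesis (SETH).

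## 2. The uncapacitated $L$-level lot-sizing problem with sales

An item passes through levels $1,\dots,L$, where $L\ge2$. Producing at level $l$ in period $t$ costs $f^l_t$ plus $p^l_t$ per unit. At level $L$ a demand $d_t$ must be met without backlogging, and up to $u_t$ further units may be sold at price $e_t$. The data are nonnegative integers. With production $x$, stock $s$, set-up $y$ and sales $v$, the problem is

$$\begin{aligned}
\max\ & \sum_t e_tv_t-\sum_{l,t}\big(p^l_tx^l_t+f^l_ty^l_t\big)\\
& s^l_{t-1}+x^l_t=x^{l+1}_t+s^l_t &&\text{for } l<L,\ 1\le t\le T,\\
& s^L_{t-1}+x^L_t=d_t+v_t+s^L_t &&\text{for } 1\le t\le T,\\
& 0\le v_t\le u_t,\quad 0\le x^l_t\le My^l_t &&\text{for all } l,t,\\
& s^l_t\ge0,\quad s^l_0=s^l_T=0,\quad y^l_t\in\{0,1\} &&\text{for all } l,t,
\end{aligned}$$

where $M=\sum_t(d_t+u_t)$. Stocks are affine functions of $(x,v)$, so linear holding costs can be absorbed in the objective.

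Let $P$ be the convex hull of the feasible points $(x,y,v)$. An *extended formulation* is a linear system whose solution set projects onto $P$.

### 2.1. Extreme solutions and faces

**Observation 1.** *Every vertex of $P$ is integral and satisfies $v_t\in\{0,u_t\}$ and $s^l_{t-1}x^l_t=0$ for all $l,t$.*

This is the usual network argument, as in [13]. For fixed $y$ the constraints describe flows, with sales arcs returning to the source. At a vertex, the arcs strictly between their bounds form a forest. Every node with positive inflow is reached from the source along positive production and stock arcs. A second positive entering arc, or a partial sale, would therefore close a cycle.

We say that a face $F$ is *exposed in $r$ steps* if $F_0=P$, $F_i=F_{i-1}\cap\{\Phi_i=0\}$ and $F_r=F$, where each $\Phi_i$ is an affine function with integer coefficients that is nonnegative on $F_{i-1}$. It is enough to check nonnegativity at the feasible points of $F_{i-1}$.

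**Observation 2.** *The polytope $P$ is isomorphic to a face, exposed in one step, of the polytope of an instance with zero demands and $2T$ periods.*

Insert after each period $t$ a period $t'$ with sales bound $d_t$, and use $\Phi=\sum_t\big(d_t-v_{t'}+\sum_ly^l_{t'}\big)$.

**Observation 3.** *Minimizing an integer affine function $\Phi_{r+1}$ over a nonempty face exposed by $\Phi_1,\dots,\Phi_r$ reduces to solving one instance with zero demands and at most $2T$ periods. For fixed $r$, the numbers grow only polynomially.*

By Observation 2, at the price of one more step, we may assume $d=0$. Take an integer $\Lambda>2\max_i\max_P|\Phi_i|$. As vertices are integral, minimizing $\sum_{i=1}^{r+1}\Lambda^{r+1-i}\Phi_i$ minimizes $(\Phi_1,\dots,\Phi_{r+1})$ lexicographically. It remains to make the data nonnegative. Since $\sum_tx^l_t=\sum_tv_t$ for each $l$, we can add a large constant $C$ to every $p^l_t$ and $LC$ to every $e_t$. Replacing a negative $f^l_t$ by zero shifts the optimum by a known amount.

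### 2.2. A dynamic programming algorithm and an extended formulation

We record production periods as in [13], but change them one at a time. A *route* is a nondecreasing sequence $\pi=(i_1,\dots,i_l)$ of periods, with $0\le l\le L$. Its unit cost is $p(\pi)=\sum_kp^k_{i_k}$.

For each $t$ and each route with entries at most $t$, create nodes $A(t,\pi)$ and $B(t,\pi)$. The arcs are as follows.

- *Set-up:* $A(t,\pi)\to A(t,(\pi,i))$, with profit $-f^l_i$, where $l=|\pi|+1$. If $l=L$, we require $i=t$.
- *Delivery:* for $|\pi|=L$, two arcs $A(t,\pi)\to B(t,\pi)$, one for $v_t=0$ and one for $v_t=u_t$, with profit $e_tv_t-p(\pi)(d_t+v_t)$.
- *Zero profit:* $B(t,(\pi,i))\to B(t,\pi)$ and $B(t,\pi)\to A(t+1,\pi)$, and also $A(t,\emptyset)\to B(t,\emptyset)$ if $d_t=0$.

The graph is acyclic. Its source is $A(1,\emptyset)$ and its sink is $B(T,\emptyset)$.

**Proposition 1.** *For fixed $L\ge2$, the polytope $P$ has an extended formulation with $O(T^{L+1})$ variables and constraints, and the problem can be solved with $O(T^L\log T)$ arithmetic operations.*

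*Proof.* A source–sink path defines $(x,v)$ by sending each delivery along its route. Let $\eta^l_i$ count its set-up arcs for level $l$ and period $i$. Then $(x,\min\{\eta,1\},v)$ is feasible.

Conversely, take a vertex $(x,y,v)$. For each $t$ from the first production at level $L$ onward, let $i_L$ be the last period up to $t$ with production at level $L$. For $l<L$, let $i_l$ be the last period up to $i_{l+1}$ with production at level $l$. By Observation 1, everything delivered in period $t$ follows this route. Each $i_l$ is nondecreasing in $t$ and determines $i_1,\dots,i_{l-1}$, and $i_L=t$ whenever the route changes. Pass from one route to the next through their longest common prefix. No pair $(l,i)$ is appended twice, so we obtain a path with the same $(x,v)$ and with $\eta\le y$.

Following Eppen and Martin [4], take the unit flow polytope of the graph, express $x,v,\eta$ linearly in the flow, and add $\eta\le y\le1$. The projection contains every vertex of $P$. It lies in $P$ by path decomposition, since $P$ is closed under raising $y$ within the unit cube. The graph has $O(T^{L+1})$ arcs, which proves the first claim.

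As $f\ge0$, a longest path gives an optimal solution. Identify each node with the value of a longest path to it. Only $O(T^L)$ nodes and arcs involve no route of length $L$, and we eliminate the others. Put
$$\Gamma(t,\lambda)=\sum_{\tau\le t}\big(u_\tau(e_\tau-\lambda)^+-d_\tau\lambda\big).$$
For $\sigma=(i_1,\dots,i_{L-1})$ and $\lambda_i=p(\sigma)+p^L_i$, we have
$$B(t,\sigma)=\max_{i_{L-1}\le i\le t}\big\{A(i,\sigma)-f^L_i-\Gamma(i-1,\lambda_i)+\Gamma(t,\lambda_i)\big\}.\tag{1}$$

In $O(T^2)$ time, tabulate for all $t$ and $r$ the sums of $u_\tau$ and of $u_\tau e_\tau$ over those $\tau\le t$ that are among the $r$ periods with highest prices. After one binary search for $\lambda_i$, term $i$ of (1) can then be evaluated at any $t$ in constant time.

The difference of two terms is monotone in $t$, so a standard envelope structure, the Li Chao tree, applies. For each $\sigma$, keep a balanced binary tree of intervals of periods, with at most one term stored at each node. To insert a term, keep at the root whichever term is larger at the midpoint, and insert the other recursively in the only half where it can still be larger. The maximum at $t$ is attained on the branch leading to $t$. Each pair $(t,\sigma)$ needs one insertion and one query, each taking $O(\log T)$ time. □

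## 3. Faces of the convex hull

In this section we build the faces used for the lower bounds. A function on the vertices of a face is called *affine* if it is the restriction of an affine function of $(x,y,v)$ with integer coefficients. The symbol $\varphi$ stands for an arbitrary integer-valued function.

### 3.1. Layered systems

A *layered system* consists of nonempty finite sets of states $V_1,\dots,V_K$, integer weights $q_k$ on $V_k$, and nonempty relations $E_k\subseteq V_k\times V_{k+1}$ for some of the indices $k$. A *path* is a choice of states $\alpha_k\in V_k$ satisfying all the given relations. The *size* of the system is $\sum|V_k|+\sum|E_k|$. Let $\rho_k$ number the states of $V_k$ in order of nonincreasing weight, with ties broken in any prescribed way.

**Proposition 2.** *For every layered system with $K\ge L-1$ there is an $L$-level instance, with $T$ at most twice the size, whose polytope has a face exposed in five steps with vertices in bijection with the paths. On this face the following functions are affine:*

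(a) $\varphi(\alpha_k)$, *for* $k\le K$;

(b) $\varphi(\alpha_l)\sum_{k>l}q_k(\alpha_k)$, *for* $l<L$;

(c) $\varphi(\alpha_k)\,\rho_{k+1}(\alpha_{k+1})$, *for* $k<K$.

*Proof.* Adding a constant to $q_k$ changes (b) by a function of type (a), so assume that all weights are nonnegative.

The horizon consists of windows $W_1,\dots,W_K$, each followed by a *closing period* with $d=1$ and $u=0$. If $E_k$ is given, then $W_k$ has one period $t$ for each pair $(\alpha(t),\beta(t))\in E_k$. Otherwise it has one period $t$ for each state $\alpha(t)\in V_k$. Write $q(t)=q_k(\alpha(t))$ and $\rho(t)=\rho_k(\alpha(t))$, and order the window by nondecreasing $\rho(t)$.

In the last period of a window put $u_t=q(t)$ and $d_t=1$. In its other periods put
$$u_t=q(t)-q(t+1),\qquad d_t=\begin{cases}\rho(t+1)-\rho(t)&\text{if }k\ge2,\\ 0&\text{if }k=1.\end{cases}$$
The sales bounds from $t$ to the end of the window add up to $q(t)$. For $k\ge2$, the demand in $W_k$ before $t$ equals $\rho(t)$ minus a constant. For $\tau\in W_k$, let $Y^l_\tau=\sum_{t\in W_k,\,t\le\tau}y^l_t$.

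In each of the first four steps we set a sum of nonnegative slacks to zero.

*Step 1.* Set to zero all set-ups in closing periods. For each $l<L$, also set to zero $y^l_t$ for $t$ after $W_l$, and $s^l_t$ for $t$ before $W_l$.

*Step 2.* Let $\bar s_k$ be the level-$L$ stock entering $W_k$. We use the inequalities of Barany et al. [2],
$$\bar s_k\ge\sum_{\tau\in W_k}d_\tau(1-Y^L_\tau).\tag{2}$$
They are valid because the right-hand side is at most the demand in $W_k$ preceding its first level-$L$ set-up. If there is no such set-up, (2) is strict, since the stock must also cover the closing period. If there are two or more, it is strict because the last term is negative. So equality means that level $L$ has exactly one set-up $t_k$ in $W_k$, that nothing is sold in $W_k$ before $t_k$, and that $s^L_{t_k-1}=0$.

*Step 3.* Now $v_\tau\le u_\tau Y^L_\tau$ is valid in every window. Imposing equality gives
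$$x^L_{t_k}=a_k:=q(t_k)+\sum_{t_k\le\tau<t_{k+1}}d_\tau>0,$$
where $t_{K+1}=T+1$.

*Step 4.* Let $k\le l<L$. Levels $l,\dots,L-1$ enter $W_k$ without stock, so level $l$ must produce in $W_k$ no later than $t_k$. Hence $Y^l_\tau\ge Y^L_\tau$ for $\tau\in W_k$. Imposing equality makes $t_1,\dots,t_l$ the only set-ups of level $l$. The balance equations then give
$$x^l_{t_k}=a_k\quad(k<l),\qquad x^l_{t_l}=\sum_{k\ge l}a_k.\tag{3}$$

Conversely, for every choice of periods $t_k\in W_k$ these values are feasible and satisfy all the equalities imposed. The resulting points have distinct binary vectors $y$, so they are the vertices of the current face. On it,
$$\sum_{t\in W_k}\varphi(t)y^L_t=\varphi(t_k),\qquad \sum_{t\in W_l}\varphi(t)x^l_t=\varphi(t_l)\sum_{k\ge l}a_k,\qquad \sum_{t\in W_k}\varphi(t)x^L_t=\varphi(t_k)a_k .$$
Here $\sum_{k\ge l}a_k$ equals $\sum_{k>l}q(t_k)$ plus a function of $t_l$. For $k<K$, $a_k$ equals $\rho(t_{k+1})$ plus a function of $t_k$. This proves (a)–(c), even for functions $\varphi$ of the period rather than the state.

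*Step 5.* It follows that
$$\sum_{k:\,E_k\text{ given}}\big(\rho_{k+1}(\beta(t_k))-\rho(t_{k+1})\big)^2$$
is affine. It is nonnegative, and vanishes exactly on the choices that describe paths. □

The numbers in this construction are polynomially bounded in the size, the weights and the values of $\varphi$. Using partial sums, the instance and the five exposing functions are computed with $O(LT+T\log T)$ operations.

**Theorem 3.** *When $L$ is part of the input, uncapacitated lot-sizing in series with sales at the last level is NP-hard, even with zero demands.*

*Proof.* Take a Subset Sum instance with numbers $c_1,\dots,c_n$ and target $C$. Let $L=n+1$, and use $n$ layers $V_l=\{0,1\}$ with weights $q_l(\alpha)=c_l\alpha$ and no relations. By (a) and (b), the function
$$\Big(\sum_lc_l\alpha_l-C\Big)^2=C^2+\sum_l(c_l^2-2Cc_l)\alpha_l+2\sum_lc_l\alpha_l\sum_{k>l}c_k\alpha_k$$
is affine. Its minimum is zero exactly for yes-instances. Now apply Observation 3. □

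### 3.2. Reading the upstream decisions

In (3), the large batches of the first $L-1$ levels can encode about $(L-1)\log_2T$ bits, while a state of the last level holds only about $\log_2T$ bits. We show that the last level can nevertheless consult any small part of the upstream information, as often as needed.

Fix $L$ and an integer $b\ge1$, and put $N=b(L-1)$. Let $m\ge2$ and $Z=\{0,\dots,m-1\}$. From now on, implicit constants may depend on $L$ and $b$.

A *program* is a layered system without weights, with layers $U_1,U_2,\dots$. Each layer $h$ has a set $J_h\subseteq\{1,\dots,N\}$, and each state $\gamma\in U_h$ has a *claim* $c(\gamma)\in Z^{J_h}$. A *run* is a vector of digits $z\in Z^N$ together with a path $(\gamma_h)$ whose claims are all true, that is, $c(\gamma_h)=z|_{J_h}$ for every $h$.

**Proposition 4.** *For every program of size $S$ there is an $L$-level instance with $T=O(m^b+m^3S)$ whose polytope has a face, exposed in $N+5$ steps, with vertices in bijection with the runs. Every function $\varphi(\gamma_h)$ is affine on it. If $J_{h+1}=\emptyset$, then so is $\varphi(\gamma_h)\rho(\gamma_{h+1})$, for a prescribed numbering $\rho$ of $U_{h+1}$.*

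The proof uses a threefold recursion with an additive register. This device is adapted from the lower bounds for parametric shortest paths of Carstensen [3] and Mulmuley and Shah [15]; see also Gajjar and Radhakrishnan [7]. There the parameter is given from outside. Here it is chosen upstream, and all its values must lie on one face. We achieve this by letting upstream sales cancel downstream sales digit by digit.

*Proof.* Define words by $w_0=\emptyset$ and
$$w_j=w_{j-1}\;j^+\;w_{j-1}\;j^-\;w_{j-1}.$$
The letters $j^+$ and $j^-$ have *type* $j$. We build a layered system as follows.

- The first $L-1$ layers have state set $Z^b$ and no relations. Layer $l$ holds the digits $z_j$ with $(L-1-l)b<j\le(L-l)b$. Thus later layers hold smaller indices.
- The program layers come next. A layer with $J_h=\emptyset$ is kept, with weight zero. Any other is replaced by one layer for each letter of $w_N$.
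- A state for the letter $j^\pm$ is a triple $(\gamma,R,R')$, with $\gamma\in U_h$ and register values $R,R'\in\{0,\dots,Nm\}$. Its *guess* $g=\pm(R'-R)$ must lie in $Z$, and must equal $c(\gamma)_j$ if $j\in J_h$. For the first letter of the word we require $R=0$.
- Consecutive letters of a word must have the same $\gamma$, and $R'$ of the first must equal $R$ of the second. Each relation between program layers is imposed on the $\gamma$-components of the two adjacent new layers.

Let $\omega_j=(3Nm)^{N-j}$. Let $I_j$ be the set of all layers of type $j$, and put $n_j=|I_j|$. A state of type $j$ has weight $-\omega_jg$. A state of one of the first $L-1$ layers has weight $\sum n_j\omega_jz_j$, summed over the digits it holds.

The system has size $O(m^b+m^3S)$, and we apply Proposition 2 to it. Call a path *correct for type $j$* if $g_k=z_j$ for all $k\in I_j$. With correct guesses the register values are determined and stay in $[0,\sum_jz_j]$. Hence the paths that are correct for all types correspond bijectively to the runs.

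Suppose that we have exposed the face of the paths correct for all types below $j$. We expose those also correct for type $j$ in one more step. Put
$$G=\sum_{i\ge j}\ \sum_{k\in I_i}\omega_ig_k .$$

First, $z_jG$ is affine on the current face. Indeed, let layer $l$ hold $z_j$. Every digit $z_i$ held in a later layer has $i<j$, so its weight cancels the weights of the guesses of type $i$. Therefore
$$\sum_{k>l}q_k(\alpha_k)=-G-\sum_{i<j,\ z_i\text{ in layer }l}n_i\omega_iz_i,$$
and (a) and (b) apply.

Second, $G$ can be computed from the states of type $j$ alone. The word $w_N$ consists of copies of $w_j$ separated by single letters of types greater than $j$. Let $k$ be such a separator, of type $i$. Only a copy of $w_{j-1}$ lies between $k$ and the preceding letter $j^-$, and likewise between $k$ and the following letter $j^+$. On the current face a copy of $w_{j-1}$ leaves the register unchanged, since its guesses cancel in pairs. So $R_k$ is the value $R'$ of the preceding $j^-$, and $R'_k$ is the value $R$ of the following $j^+$.

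Assign the two terms of $\omega_ig_k=\pm\omega_i(R'_k-R_k)$ to these two letters. Each letter of type $j$ receives at most one term. Hence
$$G=\sum_{k\in I_j}(\omega_jg_k+\psi_k),\qquad|\psi_k|\le\omega_j/3,\tag{4}$$
where $\psi_k$ is an integer function of the state of layer $k$. For $j=N$ all $\psi_k$ are zero.

Now define
$$\Phi=\sum_{k\in I_j}(g_k-z_j)\big(\omega_j(g_k-z_j)+2\psi_k\big).$$
Since $2|\psi_k|<\omega_j$, each term is nonnegative, and it is zero only when $g_k=z_j$. By (4),
$$\Phi=\sum_{k\in I_j}\big(\omega_jg_k^2+2\psi_kg_k\big)+n_j\omega_jz_j^2-2z_jG,$$
which is affine on the current face. Setting $\Phi=0$ completes the induction step.

After $N$ steps the vertices are the runs. The two assertions about affine functions follow from (a) and (c). □

For fixed $L$ and $b$, this construction takes $O(T\log T)$ operations on numbers polynomially bounded in $T$.

## 4. Lower bounds for a fixed number of levels

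### 4.1. Extended formulations

We need two classical results.

- *Yannakakis [18].* Suppose that a polytope has an extended formulation with $\Delta$ inequalities. Form a matrix whose rows are indexed by the vertices and whose columns list the values of affine functions nonnegative on the polytope. Then its positive entries can be covered by $\Delta+1$ *rectangles*, that is, submatrices with no zero entry.
- *Erdős and Rado [5].* A family of more than $\nu!(r-1)^\nu$ sets of size $\nu$ contains an *$r$-sunflower*: $r$ sets whose pairwise intersections all equal one set, the *kernel*. The parts outside the kernel are the *petals*.

The argument below starts from the unique disjointness inequalities of Fiorini et al. [6] and bounds the number of disjoint pairs in a rectangle, as Kaibel and Weltge [9] do. Sunflowers were used for related communication bounds by Lovett et al. [11].

**Theorem 5.** *Fix $L\ge2$ and $\varepsilon>0$. For every sufficiently large $T$ there is an $L$-level instance with $T$ periods and zero demands for which every extended formulation of $P$ has at least $T^{L+1-\varepsilon}$ inequalities.*

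*Proof.* Let $b\ge2$, $n=m^b$ and $[n]=\{1,\dots,n\}$. We use a program in two parts, with no relation between the parts.

- The first part has a layer $[n]\times Z^J$ for each two-element set $J\subseteq\{1,\dots,N\}$. The second component is the claim. The relations keep the first component, called $i$, constant.
- The second part starts with a layer $[n]$ that has no claim and is numbered naturally. Then, for each digit, it has a layer $[n]\times Z$ whose second component is a claim on that digit. The relations keep the component in $[n]$, called $j$, constant.

The runs are all the triples $(z,i,j)$, and the size is $O(nm^4)$. Proposition 4 and Observation 2 give a face $F$ for a zero-demand instance with $O(m^{b+7})$ periods. An extended formulation of $P$ with $\Delta$ inequalities gives one of $F$ by adding equations.

*The matrix.* Take as ground set the disjoint union of $N$ copies of $Z$ and one copy of $[n]$. Regard $\xi=(z,i)$ as a subset of size $\nu=N+1$. There are $m^Nn=n^L$ such sets.

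For a subset $X$ of the ground set, put $\theta=|\xi\cap X|$. Any two coordinates of $\xi$ appear together in a layer of the first part, so $\theta$ and $\theta^2$ are affine. The product $\theta j$ is affine too: each digit appears with $j$ in a layer of the second part, and $\varphi(i)j$ is affine by the last assertion of Proposition 4. Hence, for $t\in[n]$, the function
$$\Psi_{X,t}(\xi,j)=(\theta-1)^2+\theta(j-t)+\nu(t-j)^+-\mathbf 1[j>t]$$
is affine on $F$. For $j\le t$ it equals $(\theta-1)^2+(\nu-\theta)(t-j)\ge0$. For $j>t$ it is at least $\theta^2-\theta\ge0$. Moreover,
$$\Psi=0\quad\text{if }\theta=0\text{ and }j>t,\tag{5}$$
$$\Psi=0\quad\text{if }\theta=1\text{ and }j=t.\tag{6}$$

Consider the matrix with rows $(\xi,j)$ and columns $(X,t)$. Call an entry *marked* if $\theta=0$ and $j=t$. Marked entries equal $1$. If $X$ is a uniformly random subset, the expected number of marked entries in the columns $(X,\cdot)$ is $2^{-\nu}n^{L+1}$.

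*One rectangle.* Fix a rectangle, and let $\mathcal S_t$ be the family of sets $\xi$ for which $(\xi,t)$ is one of its rows. Put
$$r=\big\lceil2^\nu\ln(2^\nu n^{2L+2})\big\rceil.$$
For each $t$ and each set $C$ that is the kernel of an $r$-sunflower in $\mathcal S_t$, select one such sunflower. At most $2^\nu n^{L+1}$ sunflowers are selected.

Call $X$ *good* if every selected sunflower has a petal meeting $X$ in exactly one element. The petals of a sunflower are nonempty and disjoint, so they have this property independently, each with probability at least $2^{-\nu}$. Thus $X$ fails to be good with probability at most
$$2^\nu n^{L+1}\exp(-r2^{-\nu})\le n^{-L-1}.$$

For any $X$, the marked entries of the rectangle in the columns $(X,\cdot)$ all lie in one column. Otherwise, take two of them, in columns $(X,t)$ and $(X,t')$ with $t<t'$. The row of the second meets the column of the first in a zero, by (5).

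If $X$ is good, that column $(X,t)$ contains at most $\nu!\,r^\nu$ marked entries of the rectangle. Otherwise their sets $\xi$ contain an $r$-sunflower, whose kernel $C$ misses $X$. The sunflower selected for $(t,C)$ then has a member meeting $X$ in exactly one element. By (6), this puts a zero in the rectangle.

*Counting.* The columns $(X,\cdot)$ never have more than $n^{L+1}$ marked entries. So each rectangle covers at most $\nu!\,r^\nu+1$ of them in expectation, and
$$\Delta+1\ \ge\ \frac{2^{-\nu}n^{L+1}}{\nu!\,r^\nu+1}=\Omega\!\left(\frac{m^{b(L+1)}}{(\log m)^{\nu}}\right).$$
Choose $b$ with $b(L+1)/(b+7)>L+1-\varepsilon$. Given $T$, take $m=\Theta(T^{1/(b+7)})$ so that the instance has at most $T$ periods, and append periods with $u_t=0$. The original polytope is a face of the new one, and the bound follows for large $T$. □

### 4.2. Running time

SETH [8] states that there is no $\delta>0$ such that, for every $\kappa$, satisfiability of $\kappa$-CNF formulas with $n$ variables can be decided in time $O(2^{(1-\delta)n})$. We split the variables into groups and list partial assignments, as in Williams [17].

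**Theorem 6.** *Fix $L\ge2$ and $\varepsilon>0$. Under SETH, no algorithm computes the optimal value of the $L$-level problem in time $O(T^{L-\varepsilon})$ times a polynomial in the bit length of the largest number. This holds even with zero demands.*

*Proof.* Assume that such an algorithm exists, with $\varepsilon\le1$. Given $\kappa$, choose $b\ge\kappa$ so large that
$$(b+2\kappa+3)(L-\varepsilon)\le b(L-\varepsilon/2).\tag{7}$$
Take a $\kappa$-CNF formula with $n$ variables. After adding fewer than $bL$ dummy variables, split the variables into $bL$ equal groups, each with $m=2^{\lceil n/(bL)\rceil}$ assignments. A full assignment is a pair $(z,i)$, where $z\in Z^N$ assigns the first $N$ groups and $i\in Z^b$ assigns the last $b$.

The program has one block of layers for each $i$, with no relations between blocks. Block $i$ has one layer for each $\kappa$-element set $J\subseteq\{1,\dots,N\}$. Its states are pairs $(\sigma,c)$, with a bit $\sigma$ and a claim $c\in Z^J$. All states $(0,c)$ are present. The state $(1,c)$ is present exactly when $(c,i)$ satisfies every clause whose variables it assigns completely. The relations keep the bit constant within the block, and we call its value $\sigma_i$.

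Every clause is tested in some layer of each block. Hence a run with digits $z$ and $\sigma_i=1$ exists exactly when $(z,i)$ satisfies the formula. So the formula is satisfiable if and only if the affine function $\sum_i\sigma_i$ has a positive maximum over the runs.

The program has size $O(m^{b+2\kappa})$. By Proposition 4 and Observation 3, the question reduces to a zero-demand instance with $T=O(m^{b+2\kappa+3})$ and numbers of $O(n)$ bits, built in time $m^{b+2\kappa+3}n^{O(1)}$. By (7) and $L-\varepsilon\ge1$, the total time is
$$m^{b(L-\varepsilon/2)}\,n^{O(1)}=2^{(1-\varepsilon/(2L))n}\,n^{O(1)}.$$
The saving $\varepsilon/(2L)$ does not depend on $\kappa$, which contradicts SETH. □

## 5. Final Remarks

For every fixed $L\ge2$, the smallest extended formulation of the serial problem with sales at the last level has worst-case size $T^{L+1-o(1)}$. Under SETH, the best exponent of the running time is $L$. Without sales, both exponents are bounded independently of $L$. Thus the agreement between the bounds with and without sales noted in [13] does not extend to long chains, and no extended formulation has size polynomial in both $L$ and $T$.

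Our reductions use time-varying costs and large sales bounds, and Theorem 3 shows NP-hardness only in the weak sense. We have not determined the complexity with stationary costs, nor the exponents when sales may occur at every level.
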